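# Knowing When to Give Up: Effective Partial Monitoring in Branching Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciccone, Dagnino and Ferrando proved that, over a directed observation structure, every property has a six-valued monitor that can always reach one of the verdicts *yes*, *no* and *give up*. Their theorem does not bound the observation needed, and they construct the monitor only in linear time. We first remove directedness, by completing the property in a different space. We then make the theorem effective for all monadic second-order (MSO) properties of trees over a finite set of events. If one trace is observed, the monitor is finite-state under every MSO assumption on the system. If finitely many traces are observed, and the assumption is absent or written in the modal μ-calculus, the monitor is computable and traces of Ackermannian length suffice for a conclusive verdict. No primitive recursive length suffices, and deciding whether to give up is Ackermann-complete. With finitely many traces and a general MSO assumption, giving up is undecidable. When property and assumption are both in the μ-calculus, the monitor is finite-state for both kinds of observation, and giving up is EXPSPACE-complete.

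## 1 Introduction

A runtime monitor inspects a finite observation of a system and reports whether it already settles a given property. Some observations are *ugly* [4]: neither they nor any of their refinements settle the property. A property without ugly observations is called *monitorable* [18].

Ciccone, Dagnino and Ferrando [6] showed that the other properties need not be discarded. They combine the monitors of the safety and cosafety completions of a property into a *generalised monitor*, which gives up exactly on the ugly observations. Their main theorem says that every observation has a refinement on which this monitor accepts, rejects or gives up.

That theorem has three limits. It requires the observation structure to be *directed*, which excludes observing one execution of a branching system. It gives no bound on the refinement. Finally, the monitor is constructed only for linear time properties, and branching time is left as future work. In this paper we address all three.

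The first limit is easy to lift. We characterise the structures in which the monitor of [6] is exact, and we show that in every structure the exact monitor comes from two completions taken in a directed cover.

Our main work concerns the other two. We consider MSO properties of trees over finitely many events, in both branching time observation structures proposed in [6]. We also allow an *assumption*, that is, prior knowledge about the system. For single traces, a subset construction gives a finite-state monitor.

Finite sets of traces are harder. A property can limit how many nodes lie on the same trace, so different traces compete for the same nodes. We count these nodes and apply Dickson's lemma. In the absence of assumptions, the outcome is the following uniform version of the theorem of [6]:

> From an MSO property one can compute a number $N$ such that adding all traces of length at most $N$ to *any* observation makes the generalised monitor accept, reject or give up.

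A similar statement holds under a class of assumptions that includes the modal μ-calculus, and it makes the monitor computable (Theorem 5). The number $N$ is Ackermannian, and we prove that it cannot be made primitive recursive. Some restriction on assumptions is also necessary: for one fixed MSO assumption and one fixed modal property, the generalised monitor is not computable, although the ordinary monitor is. When property and assumption are both in the μ-calculus, the bounds drop to doubly exponential, and we give doubly exponential lower bounds.

**Outline.** Section 2 recalls generalised monitors, and Section 3 removes directedness. Section 4 presents the branching time results. Section 5 compares them with earlier work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries on generalised monitors

We use the setting of [6], which builds on [23]. Let $\mathcal B$ be a set of *behaviours*. A *property* is a set $P\subseteq\mathcal B$.

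**Definition 1 (Observation structure).** An observation structure over $\mathcal B$ is a preorder $(\mathcal O,\lhd)$ with a relation $\lhd_b\subseteq\mathcal O\times\mathcal B$ such that the sets $\mathcal B(o)=\{\alpha\mid o\lhd_b\alpha\}$ are non-empty, and $o\lhd p$ implies $\mathcal B(p)\subseteq\mathcal B(o)$. When $o\lhd p$, we call $p$ a *refinement* of $o$. The structure is *directed* if any two observations of a behaviour $\alpha$ have a common refinement that is an observation of $\alpha$.

An observation $o$ is *positive* for $P$ if $\mathcal B(o)\subseteq P$, and *negative* if $\mathcal B(o)\cap P=\emptyset$. In either case it *determines* $P$. The *abstract monitor* $\mathcal M_P$ returns $\mathsf{yes}$ on positive observations, $\mathsf{no}$ on negative ones, and $?$ on the others. The property is *monitorable* if every observation has a refinement that determines it.

The *safety completion* $\Gamma(P)$ is the set of behaviours having no negative observation. The *cosafety completion* $\Delta(P)$ is the set of behaviours having a positive one. These descriptions are [6, Corollary 1] and its dual. We have $\Delta(P)\subseteq P\subseteq\Gamma(P)$.

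The *generalised monitor* $\widehat{\mathcal M}_P$ returns $\mathsf{yes}$ when $\mathcal M_{\Delta(P)}$ does, and $\mathsf{no}$ when $\mathcal M_{\Gamma(P)}$ does. The other cases are as follows.

| $\mathcal M_{\Gamma(P)}(o)$ | $\mathcal M_{\Delta(P)}(o)$ | $\widehat{\mathcal M}_P(o)$ |
|---|---|---|
| $\mathsf{yes}$ | $\mathsf{no}$ | $\chi$ (give up) |
| $\mathsf{yes}$ | $?$ | $?_{\mathsf{yes}}$ |
| $?$ | $\mathsf{no}$ | $?_{\mathsf{no}}$ |
| $?$ | $?$ | $?$ |

The verdicts $\mathsf{yes}$, $\mathsf{no}$ and $\chi$ are *conclusive*. We start from the following result.

**Theorem 1 ([6, Propositions 4, 6 and 7, Theorem 2]).** *Let $P$ be a property over a directed observation structure. Then $\Gamma(P)$ and $\Delta(P)$ are monitorable, and $\widehat{\mathcal M}_P(o)=\chi$ if and only if no refinement of $o$ determines $P$. Every observation has a refinement on which $\widehat{\mathcal M}_P$ is conclusive.*

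## 3 Partial monitoring without directedness

The intended meaning of the six verdicts can be stated in any observation structure.

**Definition 2 (Exact monitor).** The exact monitor $\mathcal G_P$ agrees with $\mathcal M_P$ on observations that determine $P$. On any other observation $o$ it returns

- $?$ if $o$ has both a positive and a negative refinement;
- $?_{\mathsf{yes}}$ if $o$ has a positive refinement and no negative one;
- $?_{\mathsf{no}}$ if $o$ has a negative refinement and no positive one;
- $\chi$ if $o$ has neither.

We call $o$ *conclusive* if $\mathcal G_P(o)$ is conclusive. By definition, every observation has a conclusive refinement. The question is whether completions still produce $\mathcal G_P$.

**Example 1** (after [6, Example 4]). Take trees over events $a,b$, observed through single traces, and let $P$ say that the root has no $a$-edge. Then $\Gamma(P)=P$ and $\Delta(P)=\emptyset$. On every trace starting with $b$, the monitor $\widehat{\mathcal M}_P$ returns $?_{\mathsf{no}}$, so it never concludes. On the same traces, $\mathcal G_P$ gives up.

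Call a structure *weakly directed* if, whenever $\mathcal B(o)\cap\mathcal B(r)\neq\emptyset$, some refinement $p$ of $o$ satisfies $\mathcal B(p)\subseteq\mathcal B(r)$. Directed structures are weakly directed.

**Proposition 1.** *The equality $\widehat{\mathcal M}_P=\mathcal G_P$ holds for every $P$ if and only if the observation structure is weakly directed.*

For the remaining structures, we pair each behaviour with what is eventually seen of it. The *directed cover* has the same preorder of observations, and the behaviours
$$\mathcal B^\sharp=\{(\alpha,p)\mid p\lhd_b\alpha\}.$$
In it, $o$ is an observation of $(\alpha,p)$ when $o\lhd p$. Put $P^\sharp=\{(\alpha,p)\in\mathcal B^\sharp\mid\alpha\in P\}$.

**Theorem 2.** *Let $P$ be a property over any observation structure. Then $\Gamma(P^\sharp)$ and $\Delta(P^\sharp)$ are monitorable in the directed cover, and $\widehat{\mathcal M}_{P^\sharp}=\mathcal G_P$. In particular, $\widehat{\mathcal M}_{P^\sharp}$ gives up exactly on the ugly observations of $P$, and it can always reach a conclusive verdict.*

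It remains to compute this monitor and to bound the refinements it needs.

## 4 Partial Monitoring of Branching Time Properties

Fix a finite set $\mathcal E$ of events. A *tree* is rooted, unordered and at most countable, and its edges are labelled by events. We write $\mathrm{Tr}(t)$ for the set of labels of finite paths from the root of $t$. For $L\subseteq\mathcal E^*$, we write $L^{\le N}$ and $L^{<N}$ for the words of $L$ of length at most $N$ and less than $N$.

A specification consists of a satisfiable *assumption* $\kappa$ and a *property* $\phi$. The behaviours are the trees satisfying $\kappa$. We use two observation structures.

- In $\mathbf S_1(\kappa)$, an observation is a trace of some behaviour. Refinement is the prefix order.
- In $\mathbf S_*(\kappa)$, an observation is a finite set $X$ of traces of a single behaviour. An observation $Y$ refines $X$ if every word of $X$ is a prefix of a word of $Y$.

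In both, an observation approximates the behaviours that have all its traces. The second structure is directed, while the first in general is not. For $\kappa=\mathsf{tt}$ they are the two structures of [6, Example 3].

A formula $\psi$ *covers* a finite set $X$ if $X\subseteq\mathrm{Tr}(t)$ for some tree $t\models\psi$. Thus an observation is negative exactly when $\kappa\wedge\phi$ does not cover it, and positive exactly when $\kappa\wedge\neg\phi$ does not cover it.

The table summarises this section. Its complexity classes refer to deciding whether a given observation receives $\chi$.

| Structure | Assumption | Property | Exact monitor | Theorem |
|---|---|---|---|---|
| $\mathbf S_1$ | MSO | MSO | finite-state | 3 |
| $\mathbf S_*$ | none, or μ-calculus | MSO | computable, Ackermann-complete | 5, 6 |
| $\mathbf S_*$ | MSO | μ-calculus | not computable in general | 7 |
| both | μ-calculus | μ-calculus | finite-state, EXPSPACE-complete | 8 |

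### 4.1 Monadic Second-Order Logic on Single Traces

MSO sentences quantify over nodes and sets of nodes. They use a predicate for the root and one edge relation for each event.

**Theorem 3.** *Given MSO sentences $\kappa$ and $\phi$, one can construct a finite Moore machine that outputs $\mathcal G_\phi(u)$ on every observation $u$ of $\mathbf S_1(\kappa)$. If it has $s$ states, every observation $u$ has a conclusive refinement $uv$ with $|v|<s$.*

Taking for $\kappa$ the statement that the tree is an infinite path, we recover the existence of the LTL monitors of [6, Theorem 3], although not their size.

### 4.2 Monadic Second-Order Logic on Sets of Traces

We write $\mathrm{Ack}$ for the Ackermannian function $F_\omega$. *Ackermannian time* means time $\mathrm{Ack}(f(n))$ for some primitive recursive $f$. Completeness for this class is under primitive recursive reductions [20].

The key step is a depth beyond which further traces from a regular language bring no new information.

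**Theorem 4 (Threshold).** *There is a primitive recursive function $f$ with the following property. Let $\psi$ be an MSO sentence, and let $L\subseteq\mathcal E^*$ be a non-empty prefix-closed language given by a DFA. Let $n$ bound the total size of $\mathcal E$, $\psi$ and the DFA, and let $N\ge\mathrm{Ack}(f(n))$. If $\psi$ covers $L^{\le N}$, then it covers every finite subset of $L$.*

The proof records how many nodes of each MSO type lie on a trace, and how deep they can jointly cover. If this depth is finite, we can decrease it one unit at a time, and we obtain a bad sequence of vectors.

Applying the theorem to $\kappa\wedge\phi$ and $\kappa\wedge\neg\phi$ bounds the exploration of an actual system.

**Corollary 1.** *Let $\kappa,\phi$ be MSO sentences, and let $t\models\kappa$ be a tree such that $\mathrm{Tr}(t)$ is recognised by a DFA with $s$ states. From $\kappa$, $\phi$ and $s$ alone one can compute $N$ such that, if some finite set of traces of $t$ determines $\phi$ in $\mathbf S_*(\kappa)$, then $\mathrm{Tr}(t)^{\le N}$ does.*

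To decide when to give up, we also need to know which refinements the assumption permits.

**Definition 3 (Trace-regular assumption).** An MSO assumption $\kappa$ is *trace-regular* if there are non-empty prefix-closed regular languages $L_1,\dots,L_k$ such that $\kappa$ covers a finite set $X$ exactly when $X\subseteq L_i$ for some $i$.

**Example 2.** The assumption $\mathsf{tt}$ is trace-regular, with $L_1=\mathcal E^*$. The same language works for the assumption that certain events are deterministic, and for any positive bound on the number of successors per event. Every μ-calculus assumption is trace-regular (Proposition 2).

We can now state our main result.

**Theorem 5 (Effective partial monitoring).** *There is a primitive recursive function $f$ with the following property. Let $\phi$ be an MSO sentence, and let $\kappa$ be a trace-regular assumption given with DFAs for $L_1,\dots,L_k$. Let $n$ be the total size of these data and of $\mathcal E$, and put $N=\mathrm{Ack}(f(n))$. For an observation $X$ of $\mathbf S_*(\kappa)$ and each $i$ with $X\subseteq L_i$, put $X_i=X\cup L_i^{\le N}$. Then:*

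1. *$X$ has a positive (resp. negative) refinement if and only if some $X_i$ is positive (resp. negative).*
2. *$X_i$ is a conclusive refinement of $X$ whenever $L_i$ is maximal under inclusion among $L_1,\dots,L_k$.*
3. *The verdict $\mathcal G_\phi(X)$ can be computed, and monitorability of $\phi$ decided, in Ackermannian time.*

*In particular, for $\kappa=\mathsf{tt}$ the observation $X\cup\mathcal E^{\le N}$ is conclusive for every $X$.*

The Ackermannian growth is unavoidable, because the nodes lying on a trace can act as counters with resets.

**Theorem 6.** *Let $|\mathcal E|=2$ and $\kappa=\mathsf{tt}$. Deciding whether an MSO sentence $\phi$ is monitorable in $\mathbf S_*(\mathsf{tt})$, or equivalently whether $\mathcal G_\phi(\emptyset)\ne\chi$, is Ackermann-complete. There is no primitive recursive $g$ such that every $\phi$ has a conclusive observation whose traces have length at most $g(|\phi|)$.*

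Trace-regularity cannot be dropped from Theorem 5 either.

**Theorem 7.** *There are a finite set of events, an MSO assumption $\kappa$ and a modal formula $\phi$ such that, in $\mathbf S_*(\kappa)$, the monitor $\mathcal M_\phi$ is computable but the set $\{X\mid\mathcal G_\phi(X)=\chi\}$ is $\Pi^0_1$-complete.*

This structure is directed. Hence the monitor of Theorem 1 can fail to be computable even when both the behaviours and the property are MSO-definable.

### 4.3 The Modal μ-calculus

We use the usual modal μ-calculus [15], in positive normal form, with modalities $\langle e\rangle$ and $[e]$. It translates effectively into MSO. Since it cannot count successors, traces no longer compete for nodes below the root.

**Proposition 2.** *Every μ-calculus assumption is trace-regular, and DFAs for its languages can be computed in doubly exponential time.*

Theorem 5 therefore applies to MSO properties under μ-calculus assumptions. If the property is also in the μ-calculus, the monitor need not store the traces it has seen. Below, a Moore machine reads a set of traces one after another, in any order, with a separator between them.

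**Theorem 8.** *Let $\kappa,\phi$ be μ-calculus formulas and $n=|\kappa|+|\phi|+|\mathcal E|$. The following hold in both $\mathbf S_1(\kappa)$ and $\mathbf S_*(\kappa)$.*

1. *One can construct a Moore machine for $\mathcal G_\phi$ with $2^{2^{O(n)}}$ states.*
2. *Every observation has a conclusive refinement obtained by appending $2^{2^{O(n)}}$ events (in $\mathbf S_1$), or by adding at most $2^n$ traces of length $2^{2^{O(n)}}$ (in $\mathbf S_*$).*
3. *Deciding whether a given observation receives $\chi$, and deciding monitorability, are EXPSPACE-complete, already for $\kappa=\mathsf{tt}$.*
4. *For $\kappa=\mathsf{tt}$, there are formulas of size polynomial in $k$ whose exact monitors need at least $2^{2^k}$ states. There are also formulas of size polynomial in $k$ for which every conclusive observation contains a trace of length at least $2^{2^k}$.*

## 5 Related Work

The closest work is [6], which gives a semantic foundation to the monitors of Ferrando and Cardoso [9]. The six verdicts, the completions and the two branching time structures are taken from [6]. Monitoring with prior knowledge is studied in [13, 23]. In linear time, Diekert, Muscholl and Walukiewicz [7] prove that monitorability of Büchi automata is PSPACE-complete.

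Aceto et al. [1] compute the strongest monitorable consequence of a μ-calculus formula and use it to incorporate prior knowledge. For that logic and single traces, this already provides the optimal detection of violations. Theorems 3 and 8 add the remaining verdicts, the extension to MSO and the complexity of giving up. Our single-trace machine is a subset construction in the style of [4, 6].

Achilleos, Francalanza and Xuereb [2] monitor branching time properties over several executions. They identify a maximal fragment of the μ-calculus whose violations can all be detected, and they bound the number of executions needed. They also observe that a disjunction cannot in general be refuted by combining traces after a nondeterministic event. Lemma 3 below rests on the same phenomenon. Our question is different: for an arbitrary property, we decide whether any verdict remains reachable.

Achilleos and Kyriakou [3] identify the properties verifiable from finitely many traces with the open sets of a topology. Camerlo and Dagnino [5] study the topological complexity of the family of monitorable sets. Finkbeiner et al. [11] show that monitorability of HyperLTL from sets of traces is undecidable. That logic compares different executions position by position, which MSO on trees cannot do. To our knowledge, Theorems 4–7 have no earlier counterpart.

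Several of our techniques are borrowed. Proving termination through bad sequences is standard for well-structured systems [12], and we use the length bounds of [10, 20]. Theorem 6 reduces from a problem shown hard by Schnoebelen [21]. In Theorem 7, one side simulates a counter machine weakly and the other punishes its errors, an idea due to Jančar [14]. The lower bounds of Theorem 8 use the argument of Meyer and Stockmeyer [16].

## 6 Conclusions and Future Work

We extended generalised monitors to arbitrary observation structures, and made them effective for MSO properties of trees over finitely many events. For single traces this works under every MSO assumption. For sets of traces it works under trace-regular assumptions, at an unavoidable Ackermannian cost, and it can fail under other MSO assumptions.

It would be useful to find further decidable classes of assumptions, and to carry out the same analysis for the simulation observations of [3].

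## A Appendix

### A.1 Supplement to Section 3

*Proof of Proposition 1.* Call $o$ and $r$ *compatible* if $\mathcal B(o)\cap\mathcal B(r)\ne\emptyset$. The description of $\Gamma(P)$ and the inclusion $P\subseteq\Gamma(P)$ give two equivalences:

- $\mathcal M_{\Gamma(P)}(o)=\mathsf{no}$ iff $o$ is negative for $P$;
- $\mathcal M_{\Gamma(P)}(o)=\mathsf{yes}$ iff no observation negative for $P$ is compatible with $o$.

The dual statements hold for $\Delta(P)$. Hence $\widehat{\mathcal M}_P$ is described by Definition 2 with "refinement" replaced by "compatible observation".

Every refinement of $o$ is compatible with $o$. In a weakly directed structure, a compatible positive or negative observation conversely yields a refinement of the same kind. So the two monitors agree.

Suppose instead that weak directedness fails for $o$ and $r$, and let $P=\mathcal B\setminus\mathcal B(r)$. Then $o$ is not positive and has no negative refinement, but it is compatible with the negative observation $r$. The two monitors therefore differ at $o$. ∎

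*Proof of Theorem 2.* By transitivity of $\lhd$, refining $o$ shrinks $\mathcal B^\sharp(o)$. The first projection of $\mathcal B^\sharp(o)$ is exactly $\mathcal B(o)$. Indeed, $o\lhd p\lhd_b\alpha$ implies $o\lhd_b\alpha$, and $\alpha\in\mathcal B(o)$ gives $(\alpha,o)\in\mathcal B^\sharp(o)$. So the cover is an observation structure and $\mathcal M_{P^\sharp}=\mathcal M_P$.

The cover is directed, because $p$ is a greatest observation of $(\alpha,p)$. The exact monitor depends only on the abstract monitor and on $\lhd$, so $\mathcal G_P=\mathcal G_{P^\sharp}$. Now apply Proposition 1 and Theorem 1 in the cover. ∎

### A.2 Types of Trees

We identify a child of the root with the subtree it generates. Let a map assign to each tree a *type* in a finite set $Q$, with every type attained, and let $m\ge1$. The *profile* of a tree is the function
$$\delta:\mathcal E\times Q\to\{0,\dots,m-1,\omega\}$$
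that counts the $e$-children of type $q$, replacing every count of at least $m$ by $\omega$.

The map is a *typing with threshold $m$* if the profile of a tree determines its type. It *respects* a formula if trees of equal type agree on that formula. We use the following standard form of the composition theorem [22] and of Rabin's theorem [19].

**Fact 1.** *For every $r$, mapping a tree to its MSO theory of quantifier rank $r$ is a typing. Its threshold and its number of types are bounded by a primitive recursive function of $r+|\mathcal E|$. In primitive recursive time one can compute a sentence defining each type, and decide satisfiability of MSO sentences over trees.*

Given a typing, write $q\xrightarrow{e}q'$ if some tree of type $q$ has an $e$-child of type $q'$. Regard this as an NFA in which all states accept, and let $L_q$ be its language from $q$.

**Lemma 1.** *A word is a trace of some tree of type $q$ if and only if it belongs to $L_q$.*

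*Proof.* The types along a path of a tree form a run of the NFA. For the converse, use induction on the word; the empty word is immediate. Let $q\xrightarrow e q'$ and $u\in L_{q'}$. Take a tree of type $q$ with an $e$-child of type $q'$. Replace that child by a tree of type $q'$ having trace $u$. The profile, and hence the type, is unchanged, and the new tree has trace $eu$. ∎

### A.3 Proof of Theorem 3

By Fact 1, we compute a typing respecting $\kappa$ and $\phi$. Satisfiability tests give the relations $\xrightarrow e$, and the sets $K^+$ and $K^-$ of types satisfying $\kappa\wedge\phi$ and $\kappa\wedge\neg\phi$.

Run the subset construction from $K^+$ and from $K^-$ in parallel. This gives at most $4^{|Q|}$ states. Let $(A,B)$ be the state reached on $u$. By Lemma 1, $u$ is an observation iff $A\cup B\neq\emptyset$. In that case, $u$ is positive iff $B=\emptyset$, and negative iff $A=\emptyset$.

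Delete the state $(\emptyset,\emptyset)$. The refinements of $u$ now correspond to the paths from $(A,B)$. So $\mathcal G_\phi(u)$ depends only on $(A,B)$ and is computed by reachability.

If a positive or negative state is reachable, a shortest path to it is shorter than the number of states. Otherwise $u$ already receives $\chi$. ∎

### A.4 Proof of Theorem 4

A sequence $x_0,\dots,x_r$ in $\mathbb N^d$ is *bad* if there are no $i<j$ with $x_i\le x_j$ componentwise. We use the length function theorem for Dickson's lemma [10], [20, Sections 3.2 and 4.1]. The following form is obtained by taking squaring as the control function.

**Fact 2.** *There is a primitive recursive $f_0$ such that every bad sequence $x_0,\dots,x_r$ in $\mathbb N^d$, in which the entries of $x_i$ are at most $c^i$, satisfies $r\le\mathrm{Ack}(f_0(c+d))$.*

Take a typing respecting $\psi$ from Fact 1, with types $Q$ and threshold $m$. Let $D_q$ be the non-empty set of profiles of trees of type $q$.

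A *residual* is a language $R=u^{-1}L$ with $u\in L$. There are at most $s$ residuals, where $s$ is the number of states of the DFA. For each of them,
$$R^{<j+1}=\{\varepsilon\}\cup\bigcup_{e\in R\cap\mathcal E}e\,(e^{-1}R)^{<j}.\tag{1}$$

A *population* is a vector $v\in(\mathbb N\cup\{\omega\})^Q$. A finite family of trees *fits* $v$ if it has at most $v(q)$ members of each type $q$. We say that $v$ *covers* $Y$ if some finite family fits $v$ and every word of $Y$ is a trace of one of its members.

A *move* from $v$ is formed as follows.

- For each $q$ with $v(q)$ finite, choose $v(q)$ profiles from $D_q$, allowing repetitions.
- For each $q$ with $v(q)=\omega$, take every profile of $D_q$ with multiplicity $\omega$.
- Add all these profiles, with $\omega+x=\omega$, $\omega\cdot0=0$, and $\omega\cdot x=\omega$ for $x>0$.

The move is the resulting function $\lambda:\mathcal E\times Q\to\mathbb N\cup\{\omega\}$. For each event $e$, it gives the population $\lambda_e=\lambda(e,\cdot)$.

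**Lemma 2.** *Let $v\neq0$, let $R$ be a residual, and let $j\ge0$. Then $v$ covers $R^{<j+1}$ if and only if there is a move $\lambda$ from $v$ such that $\lambda_e$ covers $(e^{-1}R)^{<j}$ for every $e\in R\cap\mathcal E$.*

*Proof.* Suppose a family witnesses that $v$ covers $R^{<j+1}$. Add trees until it has exactly $v(q)$ members of type $q$ whenever $v(q)$ is finite. The profiles of those members define a move $\lambda$.

Fix $e\in R\cap\mathcal E$. By (1), each word of $(e^{-1}R)^{<j}$ is a trace of an $e$-child of some member. Select one such child for each word. We show that the finite set of selected children fits $\lambda_e$.

Let $\lambda_e(q')$ be finite. Then all chosen profiles are finite at $(e,q')$, and all profiles in $D_q$ with $v(q)=\omega$ vanish there. So the members have exactly $\lambda_e(q')$ children with event $e$ and type $q'$ in total, and at most that many were selected.

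Conversely, take such a move $\lambda$, with a witnessing family $F_e$ for each $e\in R\cap\mathcal E$. Let $M\ge m$ be an integer bounding the sizes of these families. Create one root for each profile chosen at a finite coordinate of $v$, and $M$ roots for each profile taken with multiplicity $\omega$. A root with profile $\delta$ gets $\delta(e,q')$ slots for $e$-children of type $q'$, where $\omega$ is read as $M$.

The total number of $(e,q')$-slots is $\lambda_e(q')$ if this is finite, and at least $M$ otherwise. We can therefore place the members of each $F_e$ in distinct slots of the right event and type. Fill the remaining slots with arbitrary trees of the required types.

Every root now has its assigned profile, and hence its intended type. The resulting family fits $v$, and it is non-empty because $v\ne0$. By (1), it covers $R^{<j+1}$. ∎

Define
$$\rho(v,R)=\sup\{j\mid v\text{ covers }R^{<j}\}\in\mathbb N\cup\{\infty\}.$$
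This is monotone in $v$, and $\rho(0,R)=0$.

Suppose $\rho(v,R)=r$ with $1\le r<\infty$. By Lemma 2, some move $\lambda$ satisfies $\rho(\lambda_e,e^{-1}R)\ge r-1$ for all $e\in R\cap\mathcal E$. By the same lemma, it is not the case that all these values are at least $r$. So one of them equals $r-1$.

Let $\mathbf 1_q$ be the population consisting of one tree of type $q$, and suppose $r=\rho(\mathbf 1_q,L)$ is finite. Iterating the previous step gives a sequence
$$(v_0,R_0),\dots,(v_r,R_r),\qquad (v_0,R_0)=(\mathbf 1_q,L),\qquad\rho(v_i,R_i)=r-i.$$
By monotonicity, there are no $i<j$ with $R_i=R_j$ and $v_i\le v_j$.

Encode $(v_i,R_i)$ as a vector $x_i\in\mathbb N^{2|Q|+s}$ with three blocks:

- the vector $v_i$ with $\omega$ replaced by $0$;
- the indicator vector of the $\omega$-entries of $v_i$;
- the indicator vector of $R_i$ among the residuals.

If $x_i\le x_j$, then $v_i\le v_j$ and $R_i=R_j$. So $x_0,\dots,x_r$ is bad.

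Let $\|v\|$ be the sum of the finite entries of $v$. A finite entry of a move from $v$ is a sum of $\|v\|$ numbers smaller than $m$. Thus $\|v_{i+1}\|\le m|Q|\,\|v_i\|$, and the entries of $x_i$ are at most $(m|Q|)^i$. By Facts 1 and 2, $r\le\mathrm{Ack}(f(n))$ for a fixed primitive recursive $f$.

Finally, suppose a tree of type $q$ satisfies $\psi$ and has all the traces in $L^{\le N}$. Then $\rho(\mathbf 1_q,L)\ge N+1$, so $\rho(\mathbf 1_q,L)=\infty$. Every finite subset of $L$ lies in some $L^{<j}$ with $j\ge1$. It therefore consists of traces of a single tree of type $q$, and that tree satisfies $\psi$. ∎

### A.5 Proof of Theorem 5

Choose $f$ large enough for Theorem 4 to apply to each $L_i$ with both $\kappa\wedge\phi$ and $\kappa\wedge\neg\phi$, and so that $N\ge(n+1)^2$. By the product construction for DFAs, the latter condition ensures that
$$L_i^{\le N}\subseteq L_j\quad\text{implies}\quad L_i\subseteq L_j.\tag{2}$$

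*Item 1.* Each $X_i$ is a finite subset of $L_i$ containing $X$, so it is an observation refining $X$. This proves one direction.

For the other, let $Z$ be a negative refinement of $X$. Then $Z\subseteq L_i$ for some $i$, and $X\subseteq L_i$ by prefix closure. The sentence $\kappa\wedge\phi$ does not cover $Z$. By Theorem 4 it does not cover $L_i^{\le N}$, so $X_i$ is negative. The positive case is symmetric.

*Item 2.* By (2) and maximality, every $L_j$ containing $X_i$ equals $L_i$. Item 1, applied to the observation $X_i$, then shows that $X_i$ has a determining refinement only if it determines $\phi$ itself. So its verdict is $\mathsf{yes}$, $\mathsf{no}$ or $\chi$.

*Item 3.* Whether a sentence covers a finite set is an MSO satisfiability question. By item 1, $\mathcal G_\phi(X)$ is obtained from such questions about $X$ and the $X_i$.

Moreover, $\phi$ is monitorable iff $L_i^{\le N}$ determines $\phi$ for every maximal $L_i$. Necessity follows from item 2 with $X=\emptyset$. Sufficiency holds because every observation lies in a maximal $L_i$.

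By Fact 1, these computations take time primitive recursive in $N$ and the input size. This is Ackermannian time [20, Lemma 4.6]. ∎

### A.6 Proof of Theorem 6

For $\kappa=\mathsf{tt}$, if $Y$ determines $\phi$ then so does $X\cup Y$ for every $X$. This gives the stated equivalence. The upper bound is Theorem 5.

For this lower bound and the next, we describe trees by grammars. A *grammar* has finitely many *sorts*, including a start sort. Each sort has a finite non-empty set of *rules*, and a rule is a finite set of pairs (event, sort). A tree is *generated* if its nodes can be given sorts so that the root has the start sort, and the children of each node correspond bijectively to the pairs in one rule of its sort.

The generated trees have bounded degree. They are defined by an MSO sentence that quantifies existentially over the assignment of sorts. Since every sort has a rule, any partial derivation can be completed.

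A *reset machine* has finitely many states, counters $1,\dots,d$ over $\mathbb N$, and a finite set $\Theta$ of instructions $(s,\mathit{op},s')$. Each operation is $\mathsf{inc}_i$, $\mathsf{dec}_i$ or $\mathsf{reset}_i$, and a decrement needs a positive counter. Runs start in a state $s_0$ with all counters zero.

**Fact 3 ([21]).** *Deciding whether all runs of a reset machine are finite is Ackermann-hard.*

Given a reset machine, first take $\mathcal E=\Theta\cup\{\ell,p_1,\dots,p_d\}$. The sorts are the states, sorts $c_1,\dots,c_d$, and $\top$. The start sort is $s_0$, and the rules are as follows.

- The sort $\top$ has the rule $\{(e,\top)\mid e\in\mathcal E\}$.
- The sort $c_i$ can *wait*, with rule $\{(\theta,c_i)\mid\theta\in\Theta\text{ does not reset }i\}$, or *pay*, with rule $\{(p_i,\top)\}$.
- A state $s$ has the empty rule, and one rule for each instruction $\theta=(s,\mathit{op},s')$. This rule consists of:
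  - the pair $(\theta,s')$;
  - the pair $(\theta,c_i)$, if $\mathit{op}=\mathsf{inc}_i$;
  - the pairs $(e,\top)$ for all $e\neq\theta$, omitting $e=p_i$ if $\mathit{op}=\mathsf{dec}_i$.

Let $\phi$ define the generated trees.

**Claim.** *The sentence $\phi$ covers $\mathcal E^{\le r}$ if and only if the machine has a run of length $r$.*

*Proof.* Take a run $\theta_1\cdots\theta_r$ and put $u_j=\theta_1\cdots\theta_j$. For $j<r$, let the state node reached by $u_j$ use the rule of $\theta_{j+1}$. If that instruction decrements $i$, let one $c_i$-node reached by $u_j$ pay. All other counter nodes wait.

Inductively, the number of $c_i$-nodes reached by $u_j$ is the value of counter $i$ after $j$ steps, so each payment is possible. Complete the derivation arbitrarily. A word of length at most $r$ is either a prefix of $u_r$, or has the form $u_jew$ with $j<r$ and $e\ne\theta_{j+1}$. In the second case $u_je$ reaches a $\top$-node. So every such word is a trace.

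Conversely, fix a derivation of a tree having all of $\mathcal E^{\le r}$ as traces. By induction on $j\le r$, we find a run $u_j$ of length $j$, ending in a state $s_j$ with counter values $v_j$, with the following property. The nodes reached by $u_j$ are one node of sort $s_j$, at most $v_j(i)$ nodes of each sort $c_i$, and no others.

This holds for $j=0$. Let $j<r$. Since $u_j\ell$ is a trace, the state node uses the rule of some instruction $\theta$. If $\theta$ decrements $i$, the trace $u_jp_i$ forces a $c_i$-node to pay. Then $v_j(i)\ge1$, and at most $v_j(i)-1$ such nodes wait. So $\theta$ is enabled in every case, and the rules give the invariant for $u_{j+1}=u_j\theta$. ∎

Every finite set of traces occurs in a tree whose root has infinite degree. So no observation is positive, and $\phi$ is monitorable iff it fails to cover some $\mathcal E^{\le r}$. By the claim and König's lemma, this happens iff all runs are finite.

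To use only two events, first add copies of $\ell$ until $|\mathcal E|=2^k$. Then replace each edge by a separate path spelling the $k$-bit code of its event. The resulting trees are generated by a grammar with auxiliary sorts. Its sentence, which we again call $\phi$, covers $\{0,1\}^{\le kr}$ iff the original one covers $\mathcal E^{\le r}$. Hardness now follows from Fact 3.

Finally, if all runs are finite, the verdict $\chi$ never occurs, so every conclusive observation is negative. Suppose a bound $g$ as in the statement existed. Then all runs would be finite iff there were no run of length $g(|\phi|)$. This test is primitive recursive, contradicting Fact 3. ∎

### A.7 Proof of Theorem 7

We now use counter machines with operations $\mathsf{inc}_i$, $\mathsf{dec}_i$ and the test $\mathsf{zero}_i$. By [17], we can fix one with instruction set $\Theta$, counters $1,\dots,d$, a final state $s_f$, and instructions $\iota=(s_0,\mathsf{inc}_1,s_0)$ and $\sigma=(s_0,\mathsf{zero}_2,s_1)$, such that
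$$H=\{k\mid\text{some run ending in }s_f\text{ begins with }\iota^k\sigma\}$$
is $\Sigma^0_1$-complete.

Put $\mathcal E_0=\Theta\cup\{h\}\cup\{p_i,r_i\mid 1\le i\le d\}$ and $\mathcal E=\mathcal E_0\cup\{z\}$. We define two grammars over $\mathcal E_0$. In both, the sort $0$ has only the empty rule, and $\top$ has only the rule $\{(e,\top)\mid e\in\mathcal E_0\}$.

The *proposer* has start sort $s_0$ and the following rules.

- For each instruction $\theta=(s,\mathit{op},s')$, the state $s$ has a rule consisting of $(\theta,s')$, all pairs $(p_j,0)$, and $(\theta,a_i)$ if $\mathit{op}=\mathsf{inc}_i$.
- Each state $s$ has a *stop* rule consisting of all pairs $(p_j,0)$, together with $(h,0)$ if $s=s_f$.
- The sort $a_i$ can *wait*, with $\{(\theta,a_i)\mid\theta\in\Theta\}$, or *pay*, with $\{(r_i,0)\}$.

The *checker* has control sorts $[\theta]$ for $\theta\in\Theta\cup\{\varepsilon\}$, start sort $[\varepsilon]$, and the following rules.

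- The *follow* rule of $[\theta]$ consists of:
  - $(\theta',[\theta'])$ for all $\theta'\in\Theta$;
  - $(\theta',b_i)$ whenever $\theta'$ increments $i$;
  - $(r_j,0)$ for all $j$;
  - $(p_j,0)$ for all $j$ not decremented by $\theta$.
- If $\theta$ decrements $i$, then $[\theta]$ also has the *challenge* rule $\{(e,\top)\mid e\in\mathcal E_0\setminus\{r_i\}\}$.
- If $\theta$ tests $i$ for zero, then $[\theta]$ also has the *challenge* rule $\{(e,\top)\mid e\in\mathcal E_0\setminus\{p_i\}\}$.
- The sort $b_i$ can *wait*, with $\{(\theta,b_i)\mid\theta\in\Theta\}$, or *pay*, with $\{(p_i,0)\}$.

Let $\kappa$ define the trees of the following two kinds:

1. a proposer or checker tree with an extra path $zz$ attached at the root;
2. a checker tree with two separate extra paths $zz$ and $z$ attached at the root.

This class is MSO-definable. The formula $\phi=\langle z\rangle[z]\mathsf{ff}$ holds exactly on the second kind. By Fact 1, both the set of observations and $\mathcal M_\phi$ are computable. So the set of observations receiving $\chi$ is in $\Pi^0_1$.

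No observation is positive, since removing the extra path $z$ does not change the traces. An observation $Y$ is negative iff no checker tree has all the traces in $Y\setminus\{z,zz\}$.

The set $W_k=\{\iota^k\sigma p_1\}$ is an observation. We show that it has a negative refinement iff $k\in H$, which proves the theorem.

For $x\in\Theta^*$, let $\nu_i(x)$ be the number of increments of $i$ in $x$, minus the number of decrements of $i$ that occur before the last letter of $x$.

**Case $k\in H$.** Let $w$ be a run witnessing this, and put
$$Y=\{wh\}\cup\{xp_j\mid x\text{ a prefix of }w,\ 1\le j\le d\}\cup\{xr_i\mid x\text{ a prefix of }w\text{ ending in a decrement of }i\}.$$
Then $Y$ contains $W_k$. A proposer tree has all these traces: its state nodes follow $w$ and then stop, one $a_i$-node pays after each decrement of $i$, and the others wait. A prefix $x$ of $w$ then reaches $\nu_i(x)$ nodes of sort $a_i$, so the payments are possible because $w$ is a run.

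Suppose a checker tree had all of $Y$ as traces. We show by induction that each prefix $x$ of $w$ reaches one control node, at most $\nu_i(x)$ nodes of each sort $b_i$, and nothing else, and that this control node follows.

- If $x$ ends in a decrement of $i$, a challenge would miss $xr_i$. So the node follows, and $xp_i$ forces a $b_i$-node to pay.
- If $x$ ends in a zero test of $i$, then $\nu_i(x)=0$. A challenge would miss $xp_i$, so the node follows.
- Otherwise, following is its only rule.

In each case the rules give the required description for the next prefix. At $x=w$, no node has an $h$-child, contradicting $wh\in Y$. So $Y$ is negative.

**Case $k\notin H$.** A negative refinement of $W_k$ would have to come from a proposer tree $t$ with trace $\iota^k\sigma p_1$. It suffices to build, for any such $t$, a checker tree $t'$ with $\mathrm{Tr}(t)\subseteq\mathrm{Tr}(t')$.

Fix a derivation of $t$. Its state nodes form a single path from the root. The label of this path begins with $\iota^k\sigma$, since only state nodes have $p_1$-children. Every trace of $t$ has the form $x$, $xp_j$, $xr_j$ or $xh$, with $x\in\Theta^*$.

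We build $t'$ from the root down. Call $x\in\Theta^*$ *open* if no challenge was made at a proper prefix of $x$. For open $x$ we maintain two invariants:

- in $t'$, the word $x$ reaches one control node and exactly $\nu_i(x)$ nodes of each sort $b_i$;
- in $t$, it reaches at most $\nu_i(x)$ nodes of each sort $a_i$.

At an open $x$, proceed as follows.

- If $x$ ends in a decrement of $i$ and $xr_i\notin\mathrm{Tr}(t)$, challenge.
- If $x$ ends in a decrement of $i$ and $xr_i\in\mathrm{Tr}(t)$, then an $a_i$-node pays in $t$, so $\nu_i(x)\ge1$. Follow, and let one $b_i$-node pay.
- If $x$ ends in a zero test of $i$ and $\nu_i(x)>0$, challenge and let one $b_i$-node pay.
- Otherwise, follow.

All other counter nodes wait. After a follow, both invariants are preserved. Indeed, $t'$ loses a counter node only when $t$ does, and on an increment $t'$ gains one node while $t$ gains at most one.

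After a challenge at $x$, the tree $t'$ has every trace of $t$ that extends $x$. After a follow at $x$, it has $x$ and all the words $xp_j$ and $xr_j$. So a missing trace would be of the form $xh$, with a follow at every prefix of $x$.

Such an $x$ labels the whole path of state nodes of $t$. It begins with $\iota^k\sigma$ and leads from $s_0$ to $s_f$. Since there was no challenge, all its decrements occur at positive counter values and all its zero tests at value zero. It is therefore a run, contradicting $k\notin H$. ∎

### A.8 Proofs of Proposition 2 and Theorem 8

Let $C$ be the Fischer–Ladner closure of $\kappa$ and $\phi$. It has at most $n$ elements [15]. Define the type of a tree to be the set of members of $C$ true at its root, so that $|Q|\le2^n$.

The type is determined by which members of the form $\langle e\rangle\psi$ or $[e]\psi$ are true. Indeed, a play of the evaluation game either reaches such a formula at the root, or its outcome does not depend on the tree. The truth of these modal formulas is in turn determined by the sets of types of the $e$-children. So we have a typing with threshold $1$ that respects $\kappa$ and $\phi$.

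Each type is defined by a conjunction of members of $C$ and their negations. Satisfiability is decidable in time exponential in the size of the closure [8]. Hence $Q$ and the relations $\xrightarrow e$ are computable in exponential time. Let $K^+$ and $K^-$ be as in A.3, and put $K=K^+\cup K^-$.

**Lemma 3.** *For this typing, a finite set $X$ consists of traces of a single tree of type $q$ if and only if $X\subseteq L_q$.*

*Proof.* Necessity follows from Lemma 1, and the case $X=\emptyset$ is trivial. Otherwise, use Lemma 1 to choose, for each $u\in X$, a tree of type $q$ with trace $u$. Identify the roots of these trees.

A diamond formula holds in the result iff it holds in one of the chosen trees. A box formula holds iff it holds in all of them. The chosen trees agree on $C$, so the result agrees with them on the modal members of $C$. It therefore has type $q$. ∎

Thus $\kappa$ covers $X$ iff $X\subseteq L_q$ for some $q\in K$. Taking $\phi=\mathsf{tt}$ and determinising the NFAs for these languages proves Proposition 2.

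**Upper bounds.** For $\mathbf S_1(\kappa)$, items 1 and 2 follow from A.3 with the present typing.

For $\mathbf S_*(\kappa)$, put $T(X)=\{q\in K\mid X\subseteq L_q\}$. By Lemma 3, $X$ is an observation iff $T(X)\neq\emptyset$. It is then positive iff $T(X)\subseteq K^+$, and negative iff $T(X)\subseteq K^-$.

The states of the machine are the non-empty subsets of $K\times Q$, and it starts in $\{(q,q)\mid q\in K\}$. An event advances the second components along $\xrightarrow e$ in all possible ways. The separator replaces each pair $(q,q')$ by $(q,q)$.

After reading $X$, the set of first components is $T(X)$. Further input describes a refinement of $X$. Conversely, any refinement $Y$ can be read after $X$, and $T(X\cup Y)=T(Y)$. The outputs are therefore determined by reachability, as in A.3. There are at most $2^{|Q|^2}$ states, which proves item 1.

For item 2, choose $q\in T(X)$ with $L_q$ maximal among the languages $L_{q'}$, $q'\in K$. For each $q'\in K$ with $L_q\not\subseteq L_{q'}$, add to $X$ a shortest word of $L_q\setminus L_{q'}$. Its length is less than $|Q|\,2^{|Q|}$. The result $Y$ is contained in $L_q$, so it is an observation.

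Let $Z$ be an observation refining $Y$. Each $q'\in T(Z)$ satisfies $L_q\subseteq L_{q'}$, and hence $L_{q'}=L_q$. As $T(Z)$ is non-empty, it equals $\{q'\in K\mid L_{q'}=L_q\}$. The abstract verdict is thus constant on the refinements of $Y$, so $Y$ is conclusive.

In both machines, states have descriptions of exponential size and outputs are given by reachability. Monitorability means that no reachable state outputs $\chi$. By Savitch's theorem, both problems of item 3 are in EXPSPACE.

**Lower bounds.** A *succinct NFA* $A$ over $\Sigma$ has states $\{0,1\}^b$. Its initial states, final states and transitions are given by propositional formulas $I(x)$, $F(x)$ and $D_a(x,y)$.

Universality of succinct NFAs is EXPSPACE-hard, by the argument of [16]. The automaton accepts the words that do not encode an accepting computation of a Turing machine using $2^k$ cells. It guesses an error, and uses a counter of $O(k)$ bits to measure the distance between corresponding cells. Applied to a machine that counts to $2^{2^k}$, this also gives non-universal automata of size polynomial in $k$ whose rejected words all have length at least $2^{2^k}$.

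By adding state bits, we may assume that some state is not initial, and that there is an initial rejecting state with loops on all letters. Every word then has a run.

Let $\mathcal E=\Sigma\cup\{\#,z\}$, and put $\beta_j=\langle z\rangle^j\bigwedge_{e\in\mathcal E}[e]\mathsf{ff}$ for $1\le j\le b$. The truth values of $\beta=(\beta_1,\dots,\beta_b)$ assign a state of $A$ to every node. Writing $[a]\beta$ for $([a]\beta_1,\dots,[a]\beta_b)$, define
$$
\begin{aligned}
\mathit{Step}_a&=[a]\mathsf{ff}\vee\Big(D_a(\beta,[a]\beta)\wedge\bigwedge_j([a]\beta_j\vee[a]\neg\beta_j)\Big),\\
\mathit{Run}&=\nu Y.\Big(([\#]\mathsf{ff}\vee F(\beta))\wedge\bigwedge_{a\in\Sigma}(\mathit{Step}_a\wedge[a]Y)\Big),\\
\phi_A&=\nu Z.\Big([\#](I(\beta)\wedge\mathit{Run})\wedge\bigwedge_{e\in\mathcal E}[e]Z\Big).
\end{aligned}
$$
The size of $\phi_A$ is polynomial in that of $A$. Call a word $\#u\#$ *forbidden* if $u\in\Sigma^*$ is rejected by $A$.

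**Claim.** *The formula $\phi_A$ covers $X$ if and only if no word of $X$ has a forbidden factor.*

*Proof.* In a model, the states along a factor $\#u\#$ with $u\in\Sigma^*$ form an accepting run on $u$. This proves necessity.

Conversely, let $w$ have no forbidden factor, and take the infinite path labelled $wz^\omega$. For each occurrence of $\#$, let $u$ be the longest $\Sigma$-word following it. Choose a run on $u$, accepting if $u$ is followed by $\#$. Assign its states to the nodes reached by the non-empty prefixes of this factor $\#u$.

At a node assigned the state $x$, attach a separate path $z^j$ ending in a leaf for each $j$ with $x_j=1$. No assigned node is entered by $z$, and the main path has no leaf. So $\beta$ evaluates to the assigned state at every assigned node, and the tree satisfies $\phi_A$.

Finally, identify the roots of the trees built for all $w\in X$, taking a single leaf if $X$ is empty. The result satisfies $\phi_A$, since $\phi_A$ unfolds to a conjunction of box formulas. ∎

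No observation is positive for $\phi_A$, because we can always add to the root a $\#$-child whose state is not initial.

If $A$ is universal, every observation therefore receives $\chi$, in both structures. Otherwise, every observation has a negative refinement, obtained by appending or adding a forbidden word. Then $\phi_A$ is monitorable and $\chi$ never occurs. This proves hardness in item 3.

In the non-universal case, every conclusive observation contains a forbidden factor. The counting automata above thus give the length bound in item 4.

For the state bound, let $A$ accept the words over two letters $a,a'$ whose $2^k$-th letter from the end exists and is $a$. It has a succinct description of size polynomial in $k$. Let $u,u'$ be words of length $2^k$ that differ at position $j$. Exactly one of $\#ua^{j-1}\#$ and $\#u'a^{j-1}\#$ is negative. So an exact monitor is in different states after $\#u$ and $\#u'$, and it has at least $2^{2^k}$ states. ∎
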